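# Knapsack Problems with Sigmoid Utilities: A Short Proof of the (2+ε) Guarantee via Normalization and a Chord Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the Srivastava–Bullo algorithm for the knapsack problem with sigmoid utilities, run on normalized utilities, is within a factor $2+\epsilon$ of the optimal. Under their hypothesis on the univariate search, and with unit-cost function evaluations, it takes $O(N^2)$ time for $N$ items. The proof uses one chord inequality to turn an optimal allocation into a fractional knapsack solution of at least the same value. Every instance with non-decreasing sigmoid utilities, smooth or not, can be normalized, and the guarantee holds for the original instance. Examples show that the guarantee can fail if any part of the normalization is skipped.

*Keywords:* sigmoid utility, S-curve, knapsack problem, fractional relaxation, approximation algorithms

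## 1. Introduction

An operator who monitors several camera feeds must divide a fixed amount of time among them. A glance at a feed is nearly useless, a longer look pays off quickly, and further time adds little. Utilities of this shape are called sigmoid, and the task of dividing a resource among them is the knapsack problem (KP) with sigmoid utilities.

Ginsberg [2] treats identical utilities, and Freeland and Weinberg [3] replace the utilities by their concave envelopes. Ağralı and Geunes [4] prove NP-hardness and give an approximation scheme for discrete allocations. Fravel et al. [5] describe the optimal solutions for identical antisymmetric utilities. Udell and Boyd [6] show that, with one constraint, a suitable extreme solution of the envelope relaxation loses at most the envelope gap of one item. Comparing that solution with the best single item gives a factor 2, for an algorithm different from the one studied here.

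The closest work is that of Srivastava and Bullo [1]. They attach a fractional KP to each slope $\alpha$, search for the slope of greatest value, and round the fractional solution. Their main result [1, Theorem 4] asserts a factor $2+\epsilon$ and a conditional $O(N^2)$ running time. Their proof uses first- and second-order optimality conditions to place each non-zero allocation on the concave part of its utility. It then identifies the optimum with that of a binary KP, and treats items whose inflection point exceeds the budget by a separate recursion.

In this paper we show that there is no need to locate the optimum. A point on the convex part of a utility is dominated by a *fraction* of the point with the same slope on the concave part, and the relaxation accepts fractions. This observation replaces the second-order conditions, the reduction to a binary KP, and the recursion. The proof also needs no duality theory and no extreme-point argument for envelopes.

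The contributions of this work are twofold. First, we give this shorter proof of both parts of the theorem, including for non-smooth utilities. Second, we make explicit three conventions on which the theorem depends. Read literally without them, the theorem is false (Example 2). We therefore add a preprocessing step that enforces them on any instance. The rest of the algorithm is due to [1]. The equal-slope condition is classical and is used in [1, 5], the rounding is standard [7, 9], and the chord from the origin is familiar from the envelope construction in [3].

Section 2 proves the chord inequality. Section 3 contains the algorithm, the theorem and the examples, and Section 4 concludes.

## 2. Sigmoid Functions and a Chord Inequality

This section fixes the notation and proves the only lemma that we need.

### 2.1. Sigmoid functions

A *sigmoid function* is a non-decreasing Lipschitz function $f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that is convex on $[0,\tau]$ and concave on $[\tau,\infty)$, for some inflection point $\tau\ge0$. For $t>0$, let $\partial f(t)$ be the closed interval between the two one-sided derivatives at $t$. For smooth $f$, this is just $f'(t)$. Let $\alpha_f$ be the largest slope of $f$. As in [1], the *pseudo-inverse* of the derivative is
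$$f^\dagger(\alpha)=\max\{t>0\mid \alpha\in\partial f(t)\},\qquad \alpha>0,$$
with value $0$ if there is no such $t$.

**Definition 1** (***Normalized sigmoid function***)**.** Given a budget $T>0$, a sigmoid function $f$ is *normalized* if

- (N1) $f(0)=0$;
- (N2) $\tau\le T$, and $f$ is constant on $[T,\infty)$;
- (N3) the concave part of $f$ contains no line segment of positive slope.

These conventions are implicit in [1]. There an unselected item earns nothing, the rounding needs each item to fit on its own, and the equation $f'(t)=\alpha$ is taken to have at most two roots.

Let $f$ be normalized, and let $u$ be its first maximizer in $[\tau,T]$. We set $f^\dagger(0)=u$. The slope of $f$ peaks at $\tau$, decreases strictly on $(\tau,u)$, and vanishes beyond $u$. Hence, for $0\le\alpha\le\alpha_f$,
$$f^\dagger(\alpha)\ \text{ is the unique maximizer of } f(t)-\alpha t \text{ on } [\tau,u]. \tag{1}$$
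By uniqueness and compactness, $f^\dagger$ is continuous on $[0,\alpha_f]$. It is zero for $\alpha>\alpha_f$, and it never exceeds $T$.

### 2.2. Stationary points of a sigmoid function subject to a linear penalty

**Lemma 1** (***Chord inequality***)**.** *Let $f$ be normalized, $t>0$, $\alpha\in\partial f(t)$, and $s=f^\dagger(\alpha)$. Then some $x\in[0,1]$ satisfies*
$$xs\le t\qquad\text{and}\qquad xf(s)\ge f(t).$$

*Proof.* Let $h(y)=f(y)-\alpha y$. Zero lies between the one-sided derivatives of $h$ at $t$. So $t$ either maximizes $h$ on the concave part $[\tau,\infty)$ or minimizes $h$ on the convex part $[0,\tau]$. (For $t=\tau$, note that one of the two one-sided derivatives is non-positive.)

In the first case $s=\min\{t,u\}$ by (1), so $f(s)=f(t)$ and $x=1$ works.

In the second case $t\le\tau\le s$, and we take $x=t/s$. Since $h(t)\le h(0)=0$ and $h(t)\le h(\tau)\le h(s)$,
$$h(t)\le(1-x)h(0)+xh(s)=xh(s).$$
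Adding $\alpha t=\alpha xs$ to both sides gives $f(t)\le xf(s)$. □

## 3. Knapsack Problem with Sigmoid Utilities

We now state the problem, recall the algorithm, and prove its guarantee.

### 3.1. KP with Sigmoid Utilities: Problem Description

Given sigmoid functions $f_1,\dots,f_N$ and a budget $T>0$, the problem is
$$\underset{\boldsymbol t\ge0}{\text{maximize}}\quad U(\boldsymbol t)=\sum_{\ell=1}^N f_\ell(t_\ell)\qquad\text{subject to}\quad\sum_{\ell=1}^N t_\ell\le T. \tag{2}$$
Let $\mathrm{OPT}$ be its optimal value, and let $M=\max_\ell f_\ell(T)\le\mathrm{OPT}$. We assume $M>0$, since otherwise every feasible allocation is optimal. For $\epsilon>0$, define the tolerance $\delta=\epsilon M/(4+2\epsilon)$.

To normalize the instance, replace each inflection point $\tau_\ell$ by $\min\{\tau_\ell,T\}$ and each $f_\ell$ by
$$g_\ell(t)=f_\ell(\min\{t,T\})-f_\ell(0)+\frac{\delta}{2N}\,q_\ell(t). \tag{3}$$
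The first two terms form a sigmoid function satisfying (N1) and (N2). If it also satisfies (N3), as it does for logistic utilities, take $q_\ell=0$. Otherwise take $q_\ell(t)=1-(T-t)^2/(T-\tau_\ell)^2$ on $[\tau_\ell,T]$, extended by $0$ to the left and by $1$ to the right. This makes $g_\ell$ strictly concave on $[\tau_\ell,T]$.

Thus every $g_\ell$ is normalized, and a utility that was already normalized is unchanged. Writing $G(\boldsymbol t)=\sum_\ell g_\ell(t_\ell)$, we have, for every feasible $\boldsymbol t$,
$$U(\boldsymbol t)\le G(\boldsymbol t)+U(\boldsymbol 0)\le U(\boldsymbol t)+\delta/2. \tag{4}$$

### 3.2. KP with Sigmoid Utilities: Approximation Algorithm

Let $\alpha_\ell$ be the largest slope of $g_\ell$, and let $\alpha_{\max}=\max_\ell\alpha_\ell$. For $\alpha\in[0,\alpha_{\max}]$, give item $\ell$ the size $s_\ell=g_\ell^\dagger(\alpha)$ and the profit $p_\ell=g_\ell(s_\ell)$. The resulting fractional KP has value
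$$F_{\rm LP}(\alpha)=\max\Big\{\sum_\ell x_\ell p_\ell\ \Big|\ \sum_\ell x_\ell s_\ell\le T,\ \boldsymbol x\in[0,1]^N\Big\}. \tag{5}$$

We use two textbook facts about a fractional KP. It is solved by filling the knapsack in order of non-increasing $p_\ell/s_\ell$ [7], and its value can be computed in $O(N)$ operations by median selection [8, 9]. Items of size zero have profit zero here and are ignored. A *$\delta$-approximate maximizer* of a function is a point whose value is within $\delta$ of the supremum.

---

**Algorithm 1:** *The algorithm of [1], preceded by normalization*

0. Form the utilities $g_\ell$ in (3).
1. Find a $\delta$-approximate maximizer $\hat\alpha$ of $F_{\rm LP}$ on $[0,\alpha_{\max}]$.
2. Sort the items by non-increasing $p_\ell/s_\ell$ at $\hat\alpha$. If their total size is below $T$, select them all. Otherwise let $k$ be the first index with $s_1+\dots+s_k\ge T$, and select the more profitable of $\{1,\dots,k-1\}$ and $\{k\}$. Allocate $s_\ell$ to each selected item and zero to the others.
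3. If giving the whole budget to one item yields a larger $G$, switch to the best such allocation.
4. Give any unused resource to the item that gains most from it, and return the allocation $\hat{\boldsymbol t}$.

---

The pseudocode in [1] restricts step 3 to certain items, while the accompanying text does not. The proof covers both versions, because it uses only that steps 3 and 4 preserve feasibility and do not decrease $G$.

**Theorem 2** (***KP with sigmoid utilities***)**.** *For any sigmoid functions $f_1,\dots,f_N$ and any $\epsilon>0$, Algorithm 1, including step 0, has the following properties:*

(i). *its output is feasible for* (2), *and $\mathrm{OPT}\le(2+\epsilon)\,U(\hat{\boldsymbol t})$;*

(ii). *it takes $O(N^2)$ time, provided that a constant number of evaluations of $F_{\rm LP}$ finds a $\delta$-approximate maximizer on each continuous piece. Here obtaining $\alpha_\ell$, or a value of $g_\ell$ or $g_\ell^\dagger$, counts as one operation.*

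*Proof.* (i) Let $\boldsymbol y$ maximize $G$ over the compact feasible set, and let $S=\{\ell\mid y_\ell>0\}$. For distinct $i,j\in S$, moving resource from $j$ to $i$ cannot increase $G$. So the right derivative of $g_i$ at $y_i$ is at most the left derivative of $g_j$ at $y_j$, and hence
$$\min\partial g_i(y_i)\le\max\partial g_j(y_j)\qquad\text{for all } i,j\in S.$$
These intervals therefore share a point $\alpha\in[0,\alpha_{\max}]$. (If $S$ is empty, take $\alpha=0$.)

Choose $x_\ell$ by Lemma 1 for $\ell\in S$, and set $x_\ell=0$ otherwise. Then $\sum_\ell x_\ell s_\ell\le\sum_\ell y_\ell\le T$ and $\sum_\ell x_\ell p_\ell\ge G(\boldsymbol y)$. Thus $G(\boldsymbol y)\le F_{\rm LP}(\alpha)$.

Now consider step 2. If all items are selected, they fit and earn $F_{\rm LP}(\hat\alpha)$. Otherwise both candidates fit, by the choice of $k$ and because $s_k\le T$. Together they contain every item used by the greedy fractional solution, so one of them earns at least $F_{\rm LP}(\hat\alpha)/2$. Consequently $\hat{\boldsymbol t}$ is feasible, and
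$$G(\boldsymbol y)\le F_{\rm LP}(\alpha)\le F_{\rm LP}(\hat\alpha)+\delta\le2G(\hat{\boldsymbol t})+\delta.$$
By (4) and $U(\boldsymbol 0)\ge0$, this gives $\mathrm{OPT}\le2U(\hat{\boldsymbol t})+2\delta$. Since $2\delta\le\epsilon\,\mathrm{OPT}/(2+\epsilon)$, the first statement follows.

(ii) The distinct values $a_1<a_2<\cdots$ among $\alpha_1,\dots,\alpha_N$ cut $[0,\alpha_{\max}]$ into at most $N$ intervals $[0,a_1],(a_1,a_2],\dots$. On each interval all sizes and profits are continuous in $\alpha$, by Section 2.1.

The value of (5) is in turn continuous in the sizes and profits. Indeed, a point feasible for sizes $\boldsymbol s$ becomes feasible for sizes $\boldsymbol s'$ when multiplied by $T/(T+\|\boldsymbol s-\boldsymbol s'\|_1)$, and conversely, and this factor tends to $1$ as $\boldsymbol s'\to\boldsymbol s$.

So $F_{\rm LP}$ has at most $N$ continuous pieces. Searching each piece and keeping the best point takes $O(N)$ evaluations, each of cost $O(N)$. The other steps take $O(N\log N)$ time. □

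The proof is now complete. The two examples below explain why it uses fractions and why step 0 is present.

**Example 1** (***An optimum on the convex part***)**.** Let $T=2$ and $f_2(t)=\min\{t,2\}^2$. Let $f_1(t)=6t-2t^2$ on $[0,3/2]$, constant afterwards. Both functions are normalized.

On the line $t_1+t_2=2$, the objective is $5-(t_1-1)^2$ for $t_1\le3/2$, and at most $19/4$ beyond. The optimum is therefore $(1,1)$, with value $5$, and $f_2$ is strictly convex there. With binary $\boldsymbol x$, problem (5) has value at most $9/2$ for every $\alpha$, because item 2 has size $0$ or $T$.

Hence the second-order condition (A.7) of [1], and the reduction to a binary KP drawn from it, do not hold in general. Lemma 1 applies with $\alpha=2$ and gives $\boldsymbol x=(1,1/2)$, of value $6\ge5$. □

**Example 2** (***Performance without normalization***)**.** Let $r(t)=\min\{\max\{t,0\},1\}$. Each instance below violates exactly one condition of Definition 1. We run steps 1–4 on the raw utilities, with any sufficiently small search tolerance.

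*Without (N1).* Let $T=30$. Take ten items $5r(t)$, twenty items $3r(t)$, and one item $79+5r(t-20)$. For every $\alpha\le\alpha_{\max}=5$, the last item has size $21$ and profit $84$, and it is item $k=11$ in the sorted order. It is selected, and the output has value $89$. Giving one unit to each of the other items yields $189>2\cdot89$.

*Without (N2).* Let $T=n$, and take $n$ items $r(t)$. Add one item that is zero on $[0,n]$, equals $2t-2(t-2n)^2/n$ on $[n,5n/2]$, and is constant afterwards. Then $F_{\rm LP}(2)=2n$. For $\alpha\le1$, the added item has size at least $9n/4$, and $F_{\rm LP}(\alpha)\le35n/18$. So $\hat\alpha>1$, and the first $n$ items have size zero. Step 2 is then infeasible or earns nothing. Even if the oversized item is discarded at that step, the output has value at most $1$, whereas $\mathrm{OPT}=n$.

*Without (N3).* Let $T=1000$. Take one hundred items $\min\{6t,\,t+5,\,65\}$ and one item $600\,r(t-999)$. The value $F_{\rm LP}(\alpha)$ is $3250/3$ for $\alpha\le1$, is $1140$ for $1<\alpha\le6$, and is $600$ for $\alpha>6$. So $1<\hat\alpha\le6$. Both candidates in step 2 earn $600$, and the output has value at most $659$. Giving ten units to each of the first hundred items yields $1500>2\cdot659$. □

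## 4. Conclusions and Future Directions

Once the utilities are normalized, the $(2+\epsilon)$ guarantee of Srivastava and Bullo follows from three elementary facts. The items used by an optimal allocation share a slope. Each of them is dominated by a fraction of the knapsack item defined by that slope. Greedy rounding then keeps half of the fractional value.

The argument does not depend on how many allocations lie on convex parts. It may therefore be useful for problems with several resource constraints, such as network utility maximization with sigmoid utilities.

## References

[1] V. Srivastava and F. Bullo. Knapsack problems with sigmoid utilities: Approximation algorithms via hybrid optimization. *European Journal of Operational Research*, 236(2):488–498, 2014. Statement numbers and comments here refer to the authors' manuscript.

[2] W. Ginsberg. The multiplant firm with increasing returns to scale. *Journal of Economic Theory*, 9(3):283–292, 1974.

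[3] J. R. Freeland and C. B. Weinberg. S-shaped response functions: Implications for decision models. *Journal of the Operational Research Society*, 31(11):1001–1007, 1980.

[4] S. Ağralı and J. Geunes. Solving knapsack problems with S-curve return functions. *European Journal of Operational Research*, 193(2):605–615, 2009.

[5] J. Fravel, R. Hildebrand, and L. Travis. Continuous equality knapsack with probit-style objectives. arXiv:2211.02237, 2022.

[6] M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. *Computational Optimization and Applications*, 2016. doi:10.1007/s10589-015-9819-4; arXiv:1410.4158.

[7] G. B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 5(2):266–288, 1957.

[8] E. Balas and E. Zemel. An algorithm for large zero-one knapsack problems. *Operations Research*, 28(5):1130–1154, 1980.

[9] H. Kellerer, U. Pferschy, and D. Pisinger. *Knapsack Problems*. Springer, 2004.
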